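# Sets of low nonnegative rank completions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sets occur as the set of all completions of a partial matrix to nonnegative rank at most $r$. If one entry is missing and $r\le 3$, this set is empty, a point or the whole half-line. We show that for every $r\ge4$ it can be any finite union of points and closed intervals. For $r=3$, every finite number of completions occurs with two missing entries. With $k$ missing entries, every closed semialgebraic subset of $\mathbb R^k_{\ge0}$ occurs. A family of such sets occurs with bounded $r$ if and only if it is described by polynomials of bounded degree, however many. For hypersurfaces of degree $d$ and fixed $k\ge2$, the rank needed in the worst case has order $d^{k/3}$.

## 1 Introduction

The *nonnegative rank* $\operatorname{rank}_+(M)$ of $M\in\mathbb R^{p\times q}_{\ge0}$ is the least $r$ such that $M=AB$ for some $A\in\mathbb R_{\ge0}^{p\times r}$ and $B\in\mathbb R_{\ge0}^{r\times q}$. Let $M_E$ be a partial nonnegative matrix with $k$ missing entries, and let $M_t$ be obtained by filling them with the coordinates of $t\in\mathbb R^k$. We study the set
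$$S_r(M_E)=\{t\in\mathbb R^k_{\ge0}\mid \operatorname{rank}_+(M_t)\le r\}.$$
We call a set of this form an *$r$-completion set*.

Kubjas and Metsälampi [KM26] investigate when $S_r(M_E)$ is nonempty, mostly for $r\le3$ and often with one or two missing entries. They leave uniqueness and finiteness of completions open for $r\ge2$. For the usual rank, they show that the admissible values of a single missing entry form the empty set, a point or the whole line. This suggests our main question: *which sets are $r$-completion sets?* For instance, can a single missing entry have exactly two admissible values?

For the usual rank, finiteness and uniqueness of completions are studied in [SC10, KTT15]. There the completions are cut out by minors, so the number of connected components is bounded in terms of $r$ and $k$.

For the nonnegative rank, the closest results are due to Shitov. He observed that $[0,1]$ is a $4$-completion set [Shi17, Observation 1], and used this to prove a universality theorem for spaces of nonnegative *factorizations* [Shi16]. That theorem concerns bounded sets up to rational equivalence, and the size of the factorization grows with the length of the description of the set. Its proof uses matrices whose unknowns are repeated and have prescribed ranges. A related theorem for nested polytopes appears in [DHM19]. Disconnected spaces of size-3 factorizations appear in [MSvS03, AGKM12]. These results do not determine the completion sets for any fixed $r$.

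Our first main result classifies completion sets for one missing entry and every $r$ (Theorem 3.1). For $r\le3$, the trichotomy of the usual rank survives. From $r=4$ on, every closed semialgebraic subset of $\mathbb R_{\ge0}$ occurs, and for $r=4$ an explicit matrix with six columns suffices. Our second main result is that for $r=3$ and two missing entries, every compact semialgebraic subset of a line occurs up to an affine change of parameter (Theorem 4.1). Together they determine all pairs $(r,k)$ for which the number of components is bounded (Corollary 4.3). Table 1 summarizes this.

Our third main result treats any number of missing entries (Theorem 5.1). Every closed semialgebraic subset of $\mathbb R_{\ge0}^k$ is equal to an $r$-completion set for some $r$. The rank needed is governed by the degree of the defining polynomials and does not depend on their number.

| Question | $r\le2$ | $r=3$ | $r\ge4$ |
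|---|---|---|---|
| Which sets occur for $k=1$? | $\emptyset$, points, $\mathbb R_{\ge0}$ | $\emptyset$, points, $\mathbb R_{\ge0}$ | all closed semialgebraic sets |
| Is the number of components bounded for $k=1$? | Yes | Yes | No |
| Is it bounded for fixed $k\ge2$? | Yes | No | No |

*Table 1: Completion sets for a fixed rank (Theorem 3.1 and Corollary 4.3).*

Section 2 collects facts about nested cones and semialgebraic sets. Sections 3, 4 and 5 treat one, two and arbitrarily many missing entries.

**Notation and conventions.** Inequalities between matrices are entrywise. We write $e_i$ for the standard basis vectors, $\oplus$ for the block diagonal sum and $\otimes$ for the Kronecker product. In a block diagonal sum of partial matrices, the off-diagonal zeros are observed. The cone generated by the columns of $B$ is $\operatorname{cone}(B)$.

## 2 Background

This section recalls the geometry of nonnegative factorizations (Section 2.1) and defines the degree of a closed semialgebraic set (Section 2.2).

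### 2.1 Nested cones

Suppose that $M=AB$ has rank $r$, where $A$ has $r$ columns and the factors may have negative entries. Every size-$r$ factorization of $M$ has the form $(AG,G^{-1}B)$ with $G$ invertible. Hence $M$ has a size-$r$ nonnegative factorization if and only if some simplicial cone $\hat\Delta$ satisfies
$$\operatorname{cone}(B)\subseteq\hat\Delta\subseteq\{x\in\mathbb R^r\mid Ax\ge0\},\tag{2.1}$$
see [CR93, Vav10]. For $r=3$, an affine slice turns (2.1) into a triangle nested between two polygons.

**Theorem 2.1** ([CR93, Theorem 4.1]). *If $M\ge0$ has rank at most two, then $\operatorname{rank}_+(M)=\operatorname{rank}(M)$.*

Nonnegative rank is additive under $\oplus$, because a nonnegative rank-one summand cannot meet both blocks. Thus $S_{r+1}(M_E\oplus(1))=S_r(M_E)$, and every $r$-completion set is an $(r+1)$-completion set.

Completion sets are semialgebraic by the Tarski–Seidenberg theorem. They are also closed. Indeed, the columns of $A$ in a nonnegative factorization can be taken to sum to one, and then both factors stay bounded along a convergent sequence of matrices.

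### 2.2 Semialgebraic sets

Over any real closed field, a closed semialgebraic set is a finite union of sets of the form $\{f_1\ge0,\dots,f_n\ge0\}$ [BCR98, Theorem 2.7.2].

**Definition 2.2.** The *degree* of a closed semialgebraic set is the least $d\ge1$ such that it has a description of this form with all polynomials of degree at most $d$.

The sets of degree one are the finite unions of polyhedra. In $\mathbb R$, every closed semialgebraic set has degree one.

**Lemma 2.3.** *Let $C\subseteq\mathbb R^v$ be defined by a Boolean combination of sign conditions on finitely many polynomials of degree at most $d$. If a coordinate projection $S\subseteq\mathbb R^k$ of $C$ is closed, then its degree is bounded in terms of $v$ and $d$.*

*Proof.* By quantifier elimination, $S$ is defined by sign conditions on polynomials of degree at most some $d'$ depending only on $v$ and $d$ [BPR06, Theorem 14.16]. These polynomials are linear forms in $D=\binom{k+d'}{k}$ monomials. Subdivide the corresponding hyperplane arrangement in $\mathbb R^D$ into relatively open simplicial cones. This writes $S$ as a finite union of sets, each given by the signs of just $D$ polynomials of degree at most $d'$. Since $S$ is closed, it is the union of their closures.

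It remains to bound the degree of one such closure. Being a union of $n$ sets, each given by $n$ non-strict inequalities of degree at most $n$, is a first-order condition on the coefficients of the $D$ polynomials. If no $n$ worked for all coefficients, the compactness theorem would give a real closed field and coefficients for which every $n$ fails. This contradicts [BCR98, Theorem 2.7.2]. ∎

## 3 One missing entry

In this section we classify the completion sets in $\mathbb R_{\ge0}$. The first part of the theorem follows quickly from [KM26]. The second rests on the construction in Lemma 3.2.

**Theorem 3.1.** *Let $S\subseteq\mathbb R_{\ge0}$.*

1. *For $1\le r\le3$, the set $S$ is an $r$-completion set if and only if it is empty, a point or $\mathbb R_{\ge0}$.*
2. *For $r\ge4$, the set $S$ is an $r$-completion set if and only if it is a finite union of points and closed, possibly unbounded, intervals.*

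*For $r=4$, a set with $c$ components is realized by a partial matrix with six columns and at most $c+6$ rows.*

The idea is to force three rays of the cone $\hat\Delta$ in (2.1). There is then a smallest choice of $\hat\Delta$, and its fourth ray moves along a conic as $t$ varies. Each additional row of the matrix cuts one arc off this conic.

Call $g\in\mathbb R[x]$ *admissible* if $\deg g\le2$, the coefficient of $x^2$ is nonnegative, and $g(-1),g(-2),g(-3)\ge0$. Define the row vector
$$a_g=\left(0,\ \tfrac12g(-3),\ g(-2),\ \tfrac12g(-1)\right).$$
Let $\mathcal G$ be a finite set of admissible polynomials containing
$$(x+1)(x+2),\qquad(x+2)(x+3),\qquad x+3,\qquad(x+1)^2.\tag{3.1}$$
These four are positive on $\mathbb R_{\ge0}$. Their vectors are $(0,1,0,0)$, $(0,0,0,1)$, $(0,0,1,1)$ and $(0,2,1,0)$. Let $A$ have first row $(1,0,0,0)$ and further rows $a_g$ for $g\in\mathcal G$, and put
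$$B_t=\begin{pmatrix}t&0&3&2&4&6\\1&0&0&1&1&1\\0&1&0&0&-1&0\\0&0&1&1&2&3\end{pmatrix}.$$
The $(1,1)$ entry of $M_t=AB_t$ is $t$, and no other entry depends on $t$. Let $M_E$ be obtained by forgetting this entry.

**Lemma 3.2.** *The partial matrix $M_E$ is nonnegative, $M_t$ has rank four for all $t\ge0$, and*
$$S_4(M_E)=\{t\ge0\mid g(t)\ge0\text{ for all }g\in\mathcal G\}.$$

*Proof.* Denote the columns of $B_t$ by $b_1,\dots,b_6$, and write $a_g=(0,f_1,f_2,f_3)\ge0$. The only observed entries that could be negative are $a_gb_5=f_1-f_2+2f_3$. They are nonnegative because $f_1-f_2+f_3$ is the coefficient of $x^2$ in $g$.

Fix $t\ge0$. The matrix $A$ has rank four. So does $B_t$, since $b_1+b_3-b_4=(t+1,0,0,0)^T$. Thus (2.1) applies. Define
$$y=\big(6(t+2),\ (t+1)(t+2),\ -(t+1)(t+3),\ (t+2)(t+3)\big)^T.$$
Lagrange interpolation at $-3,-2,-1$ gives $a_gy=g(t)$. Comparing coordinates gives
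$$\begin{aligned}
b_4&=\frac{2}{t+3}\,b_1+\frac{t+1}{t+2}\,b_2+\frac{1}{(t+2)(t+3)}\,y,\\
b_5&=\frac{1}{t+3}\,b_1+\frac{t}{t+1}\,b_3+\frac{1}{(t+1)(t+3)}\,y,\\
b_6&=\frac{t+3}{t+2}\,b_2+\frac{2t}{t+1}\,b_3+\frac{1}{(t+1)(t+2)}\,y.
\end{aligned}\tag{3.2}$$
If $g(t)\ge0$ for all $g\in\mathcal G$, then $Ay\ge0$. By (3.2), the cone generated by $b_1,b_2,b_3,y$ then satisfies (2.1).

Conversely, let $\hat\Delta$ satisfy (2.1), with generators $c_1,\dots,c_4$. Use coordinates $x_0,\dots,x_3$, and let $\pi$ forget $x_0$. The rows coming from (3.1) show that each $\pi(c_j)$ lies in the pointed cone
$$\{x_1\ge0,\quad x_3\ge0,\quad x_2+x_3\ge0,\quad2x_1+x_2\ge0\}.$$
For $i\le3$, the vector $\pi(b_i)=e_i$ makes two independent inequalities tight, so it spans an extreme ray. When $b_i$ is written as a nonnegative combination of the $c_j$, only generators projecting into this ray can therefore occur. At least one of them projects to a positive multiple of $e_i$, and we number it $c_i$.

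Since $b_5$ has negative coordinate $x_2$, so does the remaining generator $c_4$. Hence $c_i$ is the only generator occurring in $b_i$, and we may assume $c_i=b_i$ for $i\le3$.

Let $\varphi_1,\dots,\varphi_4$ be the basis dual to $b_1,b_2,b_3,c_4$. These functionals are nonnegative on $b_4,b_5,b_6$. Apply $\varphi_3$ and $\varphi_4$ to the first line of (3.2), $\varphi_2$ to the second and $\varphi_1$ to the third. In each case only the multiple of $y$ survives on the right, so $\varphi_i(y)\ge0$ for all $i$. Thus $y\in\hat\Delta$, and $g(t)=a_gy\ge0$ for all $g\in\mathcal G$. ∎

*Proof of Theorem 3.1.* Let $r\le3$, and suppose that $S_r(M_E)$ has two points. By [KM26, Theorem 4.9], if there are two completions of rank at most $r$, then deleting the row or deleting the column of the missing entry leaves rank at most $r-1$. By Theorem 2.1, the remaining matrix has nonnegative rank at most $r-1$. Restoring a nonnegative row or column adds at most one, so $S_r(M_E)=\mathbb R_{\ge0}$. The sets $\emptyset$, $\{a\}$ and $\mathbb R_{\ge0}$ are realized by
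$$\operatorname{Id}_{r+1}\oplus(?),\qquad\operatorname{Id}_{r-1}\oplus\begin{pmatrix}?&a\\1&1\end{pmatrix},\qquad\operatorname{Id}_{r-1}\oplus(?).$$

In the second part, the condition is necessary because completion sets are closed and semialgebraic. For sufficiency we may take $r=4$. The set $\mathbb R_{\ge0}\setminus S$ has at most $c+1$ components, of the forms
$$(a,b),\qquad[0,b),\qquad(a,\infty),\qquad[0,\infty).$$
These are exactly the subsets of $\mathbb R_{\ge0}$ on which the admissible polynomials
$$(x-a)(x-b),\qquad(x+1)(x-b),\qquad a-x,\qquad-1-x$$
are negative. Add one such polynomial to (3.1) for each component, and apply Lemma 3.2. ∎

**Example 3.3.** Adding $x(x-1)$ and $1-x$ to (3.1) gives
$$\begin{pmatrix}?&0&3&2&4&6\\1&0&0&1&1&1\\0&0&1&1&2&3\\0&1&1&1&1&3\\2&1&0&2&1&2\\6&6&1&7&2&9\\2&3&1&3&1&5\end{pmatrix}.$$
Every nonnegative value of the missing entry gives rank four. The nonnegative rank is four for exactly two values, $0$ and $1$. Without the last row, the completion set is $\{0\}\cup[1,\infty)$.

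## 4 Two missing entries in nonnegative rank three

We now consider $r=3$ with the entries $(1,1)$ and $(2,1)$ missing. As in [KM26, Example 5.7], one vertex of the inner polygon will move along an edge of the outer quadrilateral. We use the classical generation of a conic by a moving triangle, this time as the envelope of one side.

**Theorem 4.1.** *Let $S\subset\mathbb R$ be a compact semialgebraic set with $c\ge1$ components. For all sufficiently small $\varepsilon>0$, there is a partial nonnegative $4\times(c+6)$ matrix $M_E$ with the entries $(1,1)$ and $(2,1)$ missing such that*
$$S_3(M_E)=\{(1+t,1-t)\mid t\in\varepsilon S\}.$$

For $0<\eta<\frac12$, define
$$Q=[-1,1]\times[0,2+\eta],\qquad p_\pm=(\pm\tfrac12,1),\qquad p'_\pm=(\pm(1-\eta),\,2-\eta).$$
For $|t|<\frac14$, the ray from $(t,0)$ through $p_\pm$ meets the line $x=\pm1$ at
$$v_\pm=\Big(\pm1,\ \frac{2\mp2t}{1\mp2t}\Big).$$
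Let $\Delta_t$ be the triangle with vertices $(t,0),v_-,v_+$. The affine function
$$\ell_t(x,y)=4(y-1)t^2+2xt+2-y$$
vanishes at $v_\pm$ and is positive on the bottom edge of $Q$.

**Lemma 4.2.** *For sufficiently small $\eta$, the following holds. If a triangle $\Delta\subseteq Q$ contains $p_\pm$, $p'_\pm$ and a point $(t,0)$, then $|t|<\frac14$ and $\ell_t\ge0$ on $\Delta$.*

*Proof.* Consider a sequence of such triangles with $\eta\to0$. Pass to a subsequence along which the vertices converge and $t\to t_0$. The limit triangle lies in $[-1,1]\times[0,2]$ and contains the corners $(\pm1,2)$ and the point $(t_0,0)$. These three points are therefore its vertices. It also contains $p_\pm$, which forces $t_0=0$. Consequently, for small $\eta$ we always have $|t|<\frac14$, and two vertices of $\Delta$ have positive height. The third vertex must be $(t,0)$.

The angle of $\Delta$ at $(t,0)$ contains $p_-$ and $p_+$. Since $\Delta\subseteq Q$, the other two vertices lie in $\operatorname{conv}\{(t,0),(-1,0),v_-\}$ and $\operatorname{conv}\{(t,0),(1,0),v_+\}$. The function $\ell_t$ is nonnegative on both sets, and hence on $\Delta$. ∎

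*Proof of Theorem 4.1.* Fix $\eta$ as in Lemma 4.2, and let $\varepsilon S\subset(-\frac14,\frac14)$. For each of the $c+1$ components $(a,b)$ of $(-\frac14,\frac14)\setminus\varepsilon S$, put
$$z_{a,b}=\Big(\frac{-2(a+b)}{1+4ab},\ 1+\frac1{1+4ab}\Big),\qquad\text{so that}\qquad\ell_t(z_{a,b})=\frac{4(t-a)(t-b)}{1+4ab}.\tag{4.1}$$
As $\varepsilon\to0$, each $z_{a,b}$ tends to $(0,2)$ or $(\pm\frac12,2)$. These limits are interior to $Q$ and to the angle of $\Delta_0$ at the origin. The points $p'_\pm$ are interior to $\Delta_0$. Hence, for small $\varepsilon$ and all $t\in\varepsilon S$, the triangle $\Delta_t$ lies in $Q$ and contains $p_\pm,p'_\pm$, and its angle at $(t,0)$ contains every $z_{a,b}$. By (4.1), it contains every $z_{a,b}$.

Assign to a point $(x,y)\in Q$ the nonnegative column $(1+x,\,1-x,\,y,\,2+\eta-y)^T$. Let $M_E$ consist of $(?,?,0,2+\eta)^T$ and the columns of $p_\pm$, $p'_\pm$ and all $z_{a,b}$. The fully observed columns span a hyperplane in $\mathbb R^4$. A nonnegative completion therefore has rank three exactly when its first column is that of a point $(t,0)\in Q$.

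By (2.1), this completion has nonnegative rank three if and only if some triangle in $Q$ contains all $c+6$ points. For $t\in\varepsilon S$ we can take $\Delta_t$. For $t\notin\varepsilon S$ there is no such triangle, by Lemma 4.2 and (4.1). ∎

**Corollary 4.3.** *Fix $r,k\ge1$. The number of connected components of $r$-completion sets in $\mathbb R^k$ is bounded if and only if $r\le2$ or $(r,k)=(3,1)$. In all other cases, every positive integer is the cardinality of such a set.*

*Proof.* Let $r\le2$, and substitute $t_l=x_l^2$ into the sum of the squares of the $(r+1)$-minors of $M_t$. By Theorem 2.1, $S_r(M_E)$ is a continuous image of the real zero set of this polynomial. Its degree is at most $12$, so it has at most $12\cdot23^{k-1}$ components [Mil64]. The case $(3,1)$ is Theorem 3.1.

The constructions for Theorems 3.1 and 4.1 give every positive cardinality for $r\ge4$, $k=1$ and for $r=3$, $k=2$. All nonnegative completions of these matrices have rank at least $r$. If we add blocks $(?)$ using $\oplus$, additivity forces the new entries to be zero, so the cardinality is unchanged. ∎

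## 5 Any number of missing entries

In this section we show that the rank needed to realize a set is governed by its degree. We construct partial matrices in Section 5.1 and prove the restrictions in Section 5.2.

**Theorem 5.1.** *Let $k\ge1$.*

1. *Every closed semialgebraic set $S\subseteq\mathbb R^k_{\ge0}$ of degree at most $d$ is an $r$-completion set for all $r\ge18\binom{k+d}{k}$.*
2. *The degree of an $r$-completion set in $\mathbb R^k$ is bounded in terms of $r$ and $k$.*
3. *Fix $k\ge2$. Let $\rho(d)$ be the least $r$ such that $\{t\in\mathbb R^k_{\ge0}\mid f(t)=0\}$ is an $r$-completion set for every $f$ of degree at most $d$. Then $\rho(d)=\Theta(d^{k/3})$.*

In particular, the single rank $18(k+1)$ realizes all finite unions of polyhedra in $\mathbb R^k_{\ge0}$. For $k\ge2$, no single rank realizes all closed semialgebraic sets, in contrast to Theorem 3.1.

### 5.1 Constructing completion sets

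Both upper bounds come from the next proposition. Its rank does not depend on the number of inequalities.

**Proposition 5.2.** *Let $W\subset\mathbb R^n$, $n\ge k$, be a nonempty bounded set defined by finitely many non-strict affine inequalities and $s$ equations of degree at most two. Then*
$$\Big\{t\in\mathbb R^k_{\ge0}\ \Big|\ \text{some }w\in W\text{ has }w_l=\frac1{1+t_l}\text{ for }l=1,\dots,k\Big\}$$
*is an $r$-completion set for $r=6n+2s+4k+2$.*

A *triangular system* of size $m$ is a finite system of inequalities in an upper triangular $m\times m$ matrix $U$ with unit diagonal, each of the form $(a^TU)_j\ge0$ or $(U^{-1}b)_i\ge0$. Because the diagonal entries are one, such a system can express any affine equation or non-strict inequality within one column of $U$, or within one row of $U^{-1}$.

Put $\sigma=(1,-1)^T$, $\mathbf 1=(1,1)^T$ and $L=\frac12\sigma\sigma^T$, so that $L^2=L$. The map
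$$U\mapsto\tilde U=U\otimes L+\operatorname{Id}_m\otimes(\operatorname{Id}_2-L)$$
is multiplicative. The matrix $\tilde U$ has diagonal blocks $\operatorname{Id}_2$ and off-diagonal blocks $U_{ij}L$. It satisfies
$$\begin{aligned}(a\otimes\sigma+c\otimes\mathbf 1)^T\tilde U&=(a^TU)\otimes\sigma^T+c^T\otimes\mathbf 1^T,\\ \tilde U^{-1}(b\otimes\sigma+c\otimes\mathbf 1)&=(U^{-1}b)\otimes\sigma+c\otimes\mathbf 1.\end{aligned}\tag{5.1}$$
These vectors are nonnegative exactly when $|(a^TU)_i|\le c_i$, respectively $|(U^{-1}b)_i|\le c_i$, for all $i$.

**Lemma 5.3.** *Suppose that a triangular system of size $m$ has a nonempty bounded solution set $\Gamma$. There are matrices $A_0,B_0$ of rank $2m$, the last row of $A_0$ consisting of ones, with the following property. A matrix $G\in\operatorname{GL}_{2m}(\mathbb R)$ satisfies $A_0G\ge0$ and $G^{-1}B_0\ge0$ if and only if, up to permuting and positively scaling its columns, $G=\tilde U$ for some $U\in\Gamma$.*

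*Proof.* The inverses of the matrices in $\Gamma$ are bounded too, since $U^{-1}$ is polynomial in $U$. Let $\mathcal T$ be the group of block upper triangular $2m\times2m$ matrices with diagonal blocks $\operatorname{Id}_2$. Let $R\in\mathcal T$ have all blocks above the diagonal equal to $\kappa\mathbf 1\mathbf 1^T$. Since $L\mathbf 1=0$, the blocks of $R\tilde U$ and $\tilde U^{-1}R$ above the diagonal are $U_{ij}L+\kappa\mathbf 1\mathbf 1^T$ and $(U^{-1})_{ij}L+\kappa\mathbf 1\mathbf 1^T$. Choose $\kappa$ so that they are nonnegative on $\Gamma$.

The rows of $A_0$ are the rows of $R$, the vectors $(e_i\otimes\mathbf 1)^T$, one row for each inequality $(a^TU)_j\ge0$, and finally the row of ones. For such an inequality, choose $c_j$ with $(a^TU)_j\le2c_j$ on $\Gamma$, and take the row
$$\big((a-c_je_j)\otimes\sigma+c\otimes\mathbf 1\big)^T$$
with the other coordinates of $c$ large. By (5.1), its product with $\tilde U$ is nonnegative on $\Gamma$. For any $U$, nonnegativity of this product implies the inequality.

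The columns of $B_0$ are the columns of $R$, the vectors $e_j\otimes\mathbf 1$, and a column $(b-c_ie_i)\otimes\sigma+c\otimes\mathbf 1$ chosen in the same way for each inequality $(U^{-1}b)_i\ge0$. This proves the "if" direction.

Conversely, let $A_0G\ge0$ and $HB_0\ge0$, where $H=G^{-1}$. The nonnegative matrices $RG$ and $HR$ have product $R^2\in\mathcal T$. We use the usual fooling set argument. For each $i\le2m$, choose $\tau(i)$ with $(RG)_{i\tau(i)}(HR)_{\tau(i)i}>0$. If $\tau(i)=\tau(j)$, then the entries $(i,j)$ and $(j,i)$ of $R^2$ are both positive, so $i=j$. After permuting and scaling the columns of $G$, we may thus assume that $\tau$ is the identity and $RG$ has unit diagonal. From $(RG)_{ij}(HR)_{jj}\le(R^2)_{ij}$ we get $RG\in\mathcal T$, and hence $G,H\in\mathcal T$.

Now let $G_{ij}$ and $H_{ij}$ denote the $2\times2$ blocks, where $i<j$. The rows $(e_i\otimes\mathbf 1)^T$ and columns $e_j\otimes\mathbf 1$ give $\mathbf 1^TG_{ij}\ge0$ and $H_{ij}\mathbf 1\ge0$. We show by induction on $j-i$ that both blocks are multiples of $L$. By the induction hypothesis,
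$$G_{ij}+H_{ij}=-\sum_{i<l<j}G_{il}H_{lj}$$
is a multiple of $L$. Its entries sum to zero, which forces $\mathbf 1^TG_{ij}=0$ and $H_{ij}\mathbf 1=0$. It follows that $G_{ij}\mathbf 1=0$ as well. Hence $G_{ij}$ is a multiple of $L$, and so is $H_{ij}$.

Therefore $G=\tilde U$ for some $U$, and the remaining rows and columns give $U\in\Gamma$. ∎

*Proof of Proposition 5.2.* We first describe $W$ by a triangular system. Introduce a second vector $z\in\mathbb R^n$. The $n$ equations $z=w$ and the $s$ equations of $W$ together are equivalent to a system
$$\ell_i(w)^Tz=\lambda_i(w),\qquad i=1,\dots,n+s,$$
with $\ell_i$ and $\lambda_i$ affine. Let $X$ be the $(n+s)\times2n$ matrix with rows $(w^T,\ell_i(w)^T)$, let $Z=\binom{0}{z}\in\mathbb R^{2n}$, and put
$$U=\begin{pmatrix}\operatorname{Id}&-X&0\\0&\operatorname{Id}&-Z\\0&0&1\end{pmatrix},\qquad U^{-1}=\begin{pmatrix}\operatorname{Id}&X&XZ\\0&\operatorname{Id}&Z\\0&0&1\end{pmatrix}.$$
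The prescribed zeros of $U$, and the requirement that all rows of $X$ begin with the same $w^T$, are conditions within columns of $U$. Row $i$ of $U^{-1}$ contains $w$, $\ell_i(w)$ and $\ell_i(w)^Tz$, so all remaining conditions are affine conditions within rows of $U^{-1}$. We obtain a triangular system of size $m=3n+s+1$ whose solution set $\Gamma$ is parametrized by $W$. It has $w_l=(U^{-1})_{1,n+s+l}$.

Take $A_0,B_0$ from Lemma 5.3. The matrix $N=A_0B_0$ has rank $2m$, and it is nonnegative because $\Gamma\ne\emptyset$. For $l\le k$, define
$$b_l(\alpha)=(e_{n+s+l}-\alpha e_1)\otimes\sigma+c\otimes\mathbf 1,$$
where $c_1=0$ and the other $c_i$ are large. By (5.1), for $U\in\Gamma$ we have
$$\tilde U^{-1}b_l(\alpha)\ge0\iff w_l=\alpha.\tag{5.2}$$
The last entry of $A_0(e_1\otimes\sigma)$ is zero, and that of $A_0b_l(0)$ is nonnegative. We can therefore write $A_0(e_1\otimes\sigma)=u-u'$, where $u,u'\ge0$ have last entry zero and $h_l=A_0b_l(0)+u'\ge0$ for all $l$.

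We attach the missing entries by a variant of Shitov's gadget [Shi17, Theorem 2]. Put $C_l=(u,u',0,0,h_l)$ and
$$T_l=\begin{pmatrix}t_l&0&1&0&1\\1&1&0&0&1\\0&1&1&0&1\\0&0&1&1&1\\1&0&0&1&1\end{pmatrix},\qquad M_t=\begin{pmatrix}T_1&&&0\\&\ddots&&\vdots\\&&T_k&0\\C_1&\cdots&C_k&N\end{pmatrix},$$
where blank blocks are zero. Each $t_l$ occurs exactly once. Fix $t\ge0$. For a given $l$, let $f_1,\dots,f_5$ be the columns of $M_t$ through $T_l$. The first four columns of $T_l$ are linearly independent, and for $\alpha_l=1/(1+t_l)$ we have
$$f_5=\alpha_l(f_1+f_3)+(1-\alpha_l)(f_2+f_4)+\begin{pmatrix}0\\A_0b_l(\alpha_l)\end{pmatrix}.\tag{5.3}$$
Suppose that some $w\in W$ has $w_l=\alpha_l$ for all $l$. By (5.2) and (5.3), the $4k$ columns $f_1,\dots,f_4$ and the $2m$ columns of $\binom{0}{A_0\tilde U}$ generate a cone containing all columns of $M_t$. Thus $\operatorname{rank}_+(M_t)\le2m+4k=r$.

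Conversely, write $M_t$ as a sum of $2m+4k$ nonnegative terms of rank at most one. Say that a term has *type $l$* if it is nonzero in the block $T_l$, and *type $0$* if it is nonzero in $N$. The rows through $T_l$ vanish outside $T_l$, so a term of type $l$ is supported on the five columns through $T_l$. No term has two types. The ranks of the blocks now show that exactly four terms have each type $l$, and the other $2m$ have type $0$.

The terms of type $0$ vanish on the rows through the $T_l$, and they factor $N$. By Lemma 5.3, we may take their left factors to be the columns of $\binom{0}{A_0\tilde U}$ for some $U\in\Gamma$. Each of these columns has last entry one. The columns $f_1,\dots,f_4$ have last entry zero, so only terms of type $l$ contribute to them. Hence $(f_1,\dots,f_4)=FH$, where $F$ consists of the left factors of type $l$ and $H\ge0$ is an invertible $4\times4$ matrix.

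Restrict this equation to the last four rows of $T_l$. There, $f_1,\dots,f_4$ span the four extreme rays of
$$\{x\in\mathbb R^4_{\ge0}\mid x_1+x_3=x_2+x_4\}.$$
Since $H$ is invertible, the restricted columns of $F$ also lie in this cone. Each extreme ray must contain a nonzero one, and hence exactly one. Thus $H$ is a scaled permutation matrix, and we may take $F=(f_1,\dots,f_4)$.

The coefficients of $f_1,\dots,f_4$ in the resulting expression for $f_5$ are determined by the rows of $T_l$, so they are those in (5.3). It follows that $A_0b_l(\alpha_l)\in\operatorname{cone}(A_0\tilde U)$. Since $A_0$ is injective, (5.2) gives $w_l=\alpha_l$ for every $l$. ∎

*Proof of Theorem 5.1(1).* The empty set is realized by any partial matrix with an observed submatrix $\operatorname{Id}_{r+1}$. Otherwise write $S$ as a union of nonempty sets $S^{(1)},S^{(2)},\dots$, each cut out of $\mathbb R^k_{\ge0}$ by inequalities $f\ge0$ of degree at most $d$. Put $D=\binom{k+d}{k}$.

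For $z\in\mathbb R^k$, let $z_0=1-z_1-\dots-z_k$, and let $\Sigma$ be the simplex $z_0,\dots,z_k\ge0$. For $t\ge0$ and $\alpha_l=1/(1+t_l)$, the equations
$$\alpha_l(z_0+z_l)=z_0,\qquad l=1,\dots,k,\tag{5.4}$$
have the unique solution $z=t/(1+t_1+\dots+t_k)$. It lies in $\Sigma$ and has $z_0>0$. At this point, the polynomial $f^*(z)=z_0^df(z/z_0)$ has the same sign as $f(t)$.

Let $\mu(z)$ be the vector of nonconstant monomials of degree at most $d$. Each $f^*$ is affine in $\mu(z)$. So there is a polytope $\Pi_\nu\subseteq[0,1]^{D-1}$ such that $\mu(z)\in\Pi_\nu$ exactly when $z\in\Sigma$ and $f^*(z)\ge0$ for all $f$ defining $S^{(\nu)}$. Put
$$\Pi=\operatorname{conv}\bigcup_\nu\big(\Pi_\nu\times\{(\nu,\nu^2)\}\big).$$
By strict convexity of the square, a point $(\xi,x,y)\in\Pi$ satisfies $y=x^2$ if and only if it belongs to one of the sets in this union.

Define $W\subseteq[0,1]^k\times\Pi$, with coordinates $(\alpha,\xi,x,y)$, by (5.4), $y=x^2$ and $\xi=\mu(z)$. Here $z$ denotes the coordinates of $\xi$ indexed by linear monomials. The condition $\xi=\mu(z)$ takes $D-1-k$ quadratic equations, each expressing a monomial as a product of two others. Proposition 5.2 with $n=D+k+1$ and $s=D$ realizes $S$ for $r=8D+10k+8\le18D$. ∎

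*Proof of the upper bound in Theorem 5.1(3).* We may assume that the set is nonempty. We split exponents into digits, in the spirit of [PS73]. Let $\beta=\lceil(d+1)^{1/3}\rceil$, and let $\mu_1,\dots,\mu_{\beta^k}$ be the monomials in $z$ with all exponents less than $\beta$. Expanding exponents in base $\beta$ gives
$$f^*=\sum_a\mu_ay_a,\qquad y_a=\sum_{b,c}\gamma_{abc}\,\mu_b^{\beta}\mu_c^{\beta^2}$$
for some $\gamma_{abc}\in\mathbb R$.

Take as coordinates the $\alpha_l$, the $y_a$, and the nonconstant monomials among $\mu_a,\mu_a^\beta,\mu_a^{\beta^2}$. Each nonlinear monomial in this list is a product of two others. So each such monomial, each $y_a$, and the condition $f^*=0$ takes one equation of degree at most two. Add (5.4), $\alpha\in[0,1]^k$ and $z\in\Sigma$. Proposition 5.2 applies with $n,s=O(\beta^k)=O(d^{k/3})$. ∎

### 5.2 Restrictions on completion sets

The restrictions come from Moitra's reduction of nonnegative factorization to $2r^2$ unknowns [Moi12, Section 2]. We include a proof of the version that we need.

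**Lemma 5.4.** *Let $v=2r^2+k$. The set $S_r(M_E)$ is a coordinate projection of a subset of $\mathbb R^v$ defined by a Boolean combination of sign conditions on finitely many polynomials. Each polynomial has degree at most $2r+1$, and its coefficients lie in a ring generated by at most $2r+1$ observed entries.*

*Proof.* For $t\in S_r(M_E)$, choose a size-$r$ nonnegative factorization $M_t=AB$ with the fewest nonzero entries. By Carathéodory's theorem, the support of each column of $B$ indexes linearly independent columns of $A$. Choose a sequence $I$ of $r$ row indices, with repetitions allowed, such that $X=A_{I,:}$ has the same kernel as $A$. Likewise choose $J$ such that $Y=B_{:,J}$ has the same column space as $B$.

Call a vector a *candidate* for column $j$ if it is obtained from the system $Xb=(M_t)_{I,j}$ by solving the subsystem of an invertible square submatrix of $X$ and setting the other unknowns to zero. We allow the empty submatrix. Column $j$ of $B$ is a candidate. Symmetrically, row $i$ of $A$ is a candidate obtained from $aY=(M_t)_{i,J}$.

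Thus $t\in S_r(M_E)$ if and only if, for some $I,J$ and some $X,Y\in\mathbb R^{r\times r}$, there are nonnegative candidates $a_i,b_j$ with $a_ib_j=(M_t)_{ij}$ for all $i,j$. This condition depends only on the signs of the minors of $X$ and $Y$, the numerators in Cramer's rule, and the numerators of the differences $a_ib_j-(M_t)_{ij}$. Each of these has degree at most $2r+1$ in $(t,X,Y)$ and involves at most $2r+1$ entries of $M_t$. ∎

Completion sets are closed, so Lemmas 2.3 and 5.4 prove Theorem 5.1(2).

*Proof of the lower bound in Theorem 5.1(3).* We compare transcendence degrees, a standard method in algebraic complexity [BCS97, Chapter 5]. Choose $f$ of degree $d$ that changes sign on the open orthant and whose $D=\binom{k+d}{k}$ coefficients are algebraically independent over $\mathbb Q$. Since $k\ge2$, it is irreducible over $\mathbb C$. Its zero set $S$ in $\mathbb R^k_{\ge0}$ has dimension $k-1$. Suppose that $S=S_r(M_E)$.

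By Lemma 5.4, there is a set $C\subseteq\mathbb R^v$, obtained by prescribing the sign of each polynomial, whose projection is a subset of $S$ of dimension $k-1$. Let $V\subseteq\mathbb C^v$ be the common zero set of the polynomials prescribed to vanish. Then $C$ is open in $V\cap\mathbb R^v$. So $C$ is a countable union of sets $V'\cap\Omega$, where $V'$ is an irreducible component of $V$ and $\Omega\subset\mathbb R^v$ is an open box with rational vertices. One of these sets has a projection $S'\subseteq S$ of dimension $k-1$.

We can reach this $V'$ from $\mathbb C^v$ in at most $v$ steps. As long as the current irreducible variety strictly contains $V'$, one of the polynomials defining $V$ does not vanish on it. Intersect with that hypersurface and keep a component containing $V'$. The dimension drops at each step.

The polynomials used involve at most $(2r+1)v$ observed entries. Let $\mathbb F$ be the field of real numbers algebraic over the field they generate. Then $\mathbb F$ is real closed, and $V'$ is defined over its algebraic closure $\mathbb F(\sqrt{-1})$. Hence $V'\cap\Omega$, and by quantifier elimination also $S'$, are semialgebraic over $\mathbb F$.

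Since $S'$ has empty interior, some nonzero $h\in\mathbb F[t]$ vanishes on it. Since $\dim S'=k-1$, the irreducible polynomial $f$ divides $h$. The ratios of the coefficients of $f$ are therefore algebraic over $\mathbb F$. We conclude that
$$\binom{k+d}{k}-1\le\operatorname{trdeg}_{\mathbb Q}\mathbb F\le(2r+1)(2r^2+k),$$
which gives $r=\Omega(d^{k/3})$. ∎

For general sets of degree $d$, Theorem 5.1 places the worst-case rank between the orders $d^{k/3}$ and $d^k$. We have not closed this gap.

**Question 1.** For fixed $k\ge2$, is every closed semialgebraic subset of $\mathbb R_{\ge0}^k$ of degree $d$ an $r$-completion set for some $r=O(d^{k/3})$?
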